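# The Exchange Rate between Clean and Noisy Labels in Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta label correction trains a classifier on a large noisy dataset under the guidance of a clean dataset that is too small to learn from. We determine what this combination can achieve efficiently when the features are Gaussian in $\mathbb R^d$ and both labels depend arbitrarily on finitely many unknown projections. With $M=d^a$ clean and $N=d^b$ noisy samples, a system of linear inequalities singles out a subspace $U(a,b)$. A polynomial-time algorithm learns this subspace without knowing the target or the noise, by passing one-step estimates between the two datasets. No predictor of degree $d^c$, for a constant $c>0$, has smaller asymptotic risk, provided that the labels contain at least a vanishing amount of randomness. Both statements hold for all $(a,b)$ outside finitely many lines. When $M$ is close to $d$, the threshold for learning the target is $N\approx d(d/M)^\rho$ for a rational exchange rate $\rho$, unless it stays polynomially above $d$. The possible rates below $2$ are exactly $0,1,\frac32,\frac53,\frac74,\dots$, and all of them occur for halfspaces with bounded label noise.

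## I. Introduction

Cheap labels are plentiful and often wrong, while reliable labels are scarce. A common compromise is to let a small clean set guide training on a large noisy set. The clean set may be used to reweight the noisy samples [2], [3] or to correct their labels [4], [5].

Nguyen and Ta [1] recently reduced the cost of meta label correction. Their method, EBOMLC, replaces the inner loop by one gradient step and combines clean and noisy gradients at every iteration through a dynamic barrier [6]. Their theorems concern stationarity of the upper loss. Their experiments fix the ratio of clean to noisy samples, and they name the dependence on a possibly very small clean set as a limitation.

This leaves a basic question open. What can an efficient learner extract from the two sets together, and how does the answer depend on their sizes? Fewer than $d$ clean labels cannot determine a direction in $\mathbb R^d$. Noisy labels may determine it and still be computationally hard to use [10]. Repeated exchange of weak estimates might overcome both difficulties.

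In this work, we answer the question for every pair of Gaussian multi-index labels. This class contains linear classifiers and deep networks with a first layer of bounded width. It allows instance-dependent noise, including noise that depends on directions which the target ignores. We prove three results.

1. One algorithm, which uses only one-step models, learns a subspace $U(a,b)$ described by explicit inequalities (Theorem 1).
2. Low-degree predictors cannot improve on its risk (Theorem 2). We thus obtain the exact limit of the optimal low-degree risk.
3. The resulting phase diagram is polygonal, and its exchange rates below $2$ form a discrete sequence (Theorem 3).

## II. Related Works

In the semi-verified model [7], a few trusted samples are typically used to select from a list computed from untrusted data. In our setting the clean set also changes which candidates can be computed.

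For one dataset, the complexity of Gaussian single-index models is governed by the generative exponent [8]. The work closest to ours is that of Damian, Lee and Bruna [9]. They show that a multi-index model with generative leap $k$ is learnable from $O(d^{\max(1,k/2)})$ samples, and they prove a matching exponent for low-degree tests. Iterative subspace methods tolerate adversarial labels [10], [11], and spherical inputs are treated in [12]. The lower bounds in these works go through detection. Detection does not locate our threshold, because $M\gg\sqrt d$ clean labels can already be distinguishable from pure noise while being useless for prediction.

Auxiliary information is known to help in several models. Examples are side information in tensor PCA [13] and in message passing with $\Theta(d)$ samples [14], correlated latent variables [15], transferred initializations for SGD [16], and unlabeled data in sparse classification [17]. To our knowledge, no earlier work characterizes general pairs of label distributions at different polynomial sample sizes.

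Our estimator iterates the unfolding statistic of [9], [13] along a tensor network, in the spirit of [18]. Its updates resemble those of recursive feature machines [19]. Our lower bound starts from the cumulant method of Schramm and Wein [20], written with a dual certificate as in [21]. The new ingredients are the cost calculus for the network, its duality with a system of inequalities, and a cumulant estimate driven by the same inequalities.

## III. Background

### A. Learning with Noisy Labels Problem

Fix integers $r,K$ and measurable maps $p^0,p^1$ from $\mathbb R^r$ to the probability simplex on $K$ classes. Let $x\sim\mathcal N(0,I_d)$, and let $W\in\mathbb R^{r\times d}$ be unknown with orthonormal rows.

- The clean set $D$ has $M=\lceil d^a\rceil$ samples with labels $y\sim p^0(Wx)$.
- The noisy set $D'$ has $N=\lceil d^b\rceil$ samples with labels $y\sim p^1(Wx)$.

All samples are independent. We call the sets sources $s=0$ and $s=1$, and write $a_0=a>0$ and $a_1=b>0$. All limits are taken as $d\to\infty$. Constants may depend on everything except $d$ and $W$.

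The risk of a predictor is $\mathcal R(f)=\mathbb E_x\|f(x)-p^0(Wx)\|^2$. For a subspace $U\subseteq\mathbb R^r$ with orthogonal projection $\Pi_U$, and $z\sim\mathcal N(0,I_r)$, put
$$R(U)=\mathbb E\big\|p^0(z)-\mathbb E[p^0(z)\mid\Pi_Uz]\big\|^2 .$$
This is the best risk available from the directions in $U$.

### B. One-Step Models

Let $H_j(x)$ be the normalized Hermite tensor of order $j$, so that $\mathbb E\langle H_j(x),S\rangle^2\le\|S\|_F^2$ for every tensor $S$. Let $\mathbf 1_y$ be the one-hot label. For a batch of $n$ samples from source $s$, define
$$\hat T^s_j=\frac1n\sum_{i=1}^nH_j(x_i)\otimes\mathbf 1_{y_i},\qquad T_j^s=\mathbb E[H_j(z)\otimes p^s(z)].$$
The tensor $\hat T_j^s$ is the result of one gradient step from zero on the squared loss of a model with features $H_j$.

For $j\ge1$ we view both tensors as matrices whose row index is the first slot. Then $\mathbb E\hat T_j^s=W^\top T_j^s(W^{\otimes(j-1)}\otimes I_K)$. Splitting over the value of $y$ gives $\mathbb E\langle H_j(x)\otimes\mathbf 1_y,S\rangle^2\le\|S\|_F^2$. Hence, for fixed matrices $A,B$,
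$$\mathbb E\|A(\hat T_j^s-\mathbb E\hat T_j^s)B\|_F^2\le\|A\|_F^2\|B\|_F^2/n. \tag{1}$$
The same bound holds for every other reshaping. We abbreviate
$$T^s_{j,y}[u_1,\dots,u_{j-1}]=T_j^s(u_1\otimes\dots\otimes u_{j-1}\otimes\mathbf 1_y)\in\mathbb R^r.$$

Given an orthonormal basis $v_1,\dots,v_r$, set $z_i=\langle v_i,z\rangle$. A monomial $z_iz_{i_1}\cdots z_{i_{j-1}}$, with repetitions allowed, belongs to the *spectrum* of source $s$ if the corresponding Hermite coefficient of $p^s$ is nonzero. Equivalently, $\langle v_i,T^s_{j,y}[v_{i_1},\dots,v_{i_{j-1}}]\rangle\ne0$ for some $y$.

### C. Low-Degree Predictors

A predictor has *degree at most $\ell$* if $f(x)$ is a sum of terms, each depending on at most $\ell$ training labels. The terms may depend arbitrarily on $x$, on all training features, and on $p^0,p^1$. This class contains all degree-$\ell$ polynomials in the data, which are a standard proxy for efficient computation [20].

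## IV. Motivation

We begin with a heuristic that is not used in the proofs. Say that an estimate of a direction has *cost* $\lambda$ if its squared correlation with that direction is about $d^{-\lambda}$. Contracting $\hat T^s_j$ against estimates of costs $\lambda_1,\dots,\lambda_{j-1}$ leaves a signal of squared length $d^{-\sum\lambda_l}$. The sampling noise has squared length $d^{1-a_s}$. The new estimate therefore has cost $(1-a_s+\sum\lambda_l)_+$.

Write $\theta=1-a$ and $g=b-1$. Suppose that the clean label is a halfspace in $z_1$, and that the lowest monomials of the noisy spectrum are $z_1^3z_2$ and $z_2^3$.

The clean set estimates $z_1$ at cost $\theta$. The first noisy monomial converts this into an estimate of $z_2$ at cost $3\theta-g$. The second maps a cost $\lambda$ to $2\lambda-g$, so it drives the cost to zero once $\lambda<g$. Learning should thus begin at $g=\frac32\theta$, that is, at $N=d(d/M)^{3/2}$.

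This threshold arises by composing estimates whose correlations with the truth all tend to zero. A method that keeps only accurately recovered directions would discard them.

## V. Method

### A. Learning with Feedback Trees

*1) Messages.* A *tree* $\tau$ is either a leaf or a tuple $(s;\tau_1,\dots,\tau_{j-1})$ consisting of a source and $j-1\ge0$ trees. A tuple with no children is not counted as a leaf. Each tree has a random $d\times d$ message $Y_\tau$ and a deterministic $r\times r$ matrix $P_\tau\succeq0$. For a leaf these are $I_d$ and $I_r$. Otherwise,
$$\begin{aligned}Y_\tau&=\hat T_j^s\,(Y_{\tau_1}\otimes\dots\otimes Y_{\tau_{j-1}}\otimes I_K)\,(\tilde T_j^s)^\top,\\ P_\tau&=T_j^s\,(P_{\tau_1}\otimes\dots\otimes P_{\tau_{j-1}}\otimes I_K)\,(T_j^s)^\top,\end{aligned}\tag{2}$$
where $\hat T_j^s$ and $\tilde T_j^s$ are one-step models from two fresh batches.

*2) Costs.* A leaf has cost $\lambda=\frac12$. For every other tree, put
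$$\psi(\tau)=1-a_s+\sum_l\lambda(\tau_l),\qquad\lambda(\tau)=\psi(\tau)_+ .$$
A tree is *admissible* if it and all its subtrees have cost at most $\frac12$. Costs depend only on $(a,b)$, so the learner can compute them.

*3) Obstructions.* An *obstruction* at $(a,b)$ is an orthonormal basis of $\mathbb R^r$ together with weights $\phi_1,\dots,\phi_r\in[0,\frac12]$ such that
$$\phi_i\le\big(1-a_s+\phi_{i_1}+\dots+\phi_{i_{j-1}}\big)_+\tag{3}$$
whenever $z_iz_{i_1}\cdots z_{i_{j-1}}$ is in the spectrum of source $s$. The inequality is required for every choice of the distinguished factor $z_i$.

We call $i$ *hidden* if $\phi_i>0$. The *kernel* of the obstruction is $\operatorname{span}\{v_i:\phi_i=0\}$. For a fixed basis and hidden set, (3) is a system of linear inequalities. Define
$$U(a,b)=\text{the intersection of the kernels of all obstructions at }(a,b).$$
Zero weights always form an obstruction. An obstruction remains valid when $a$ or $b$ decreases, so $U(a,b)$ is nondecreasing in both arguments.

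### B. Implementation Details

**Algorithm 1.** *Input:* $D$, $D'$, the exponents $a,b$, and a size parameter $L$.

1. List all admissible trees with at most $L$ vertices and $\psi(\tau)<0$. Split each dataset into a constant number of equal batches, enough that none is reused.
2. Evaluate these trees by (2), and let $\hat Y$ be the sum of their messages.
3. Let $V$ be spanned by the left singular vectors of $\hat Y$ with singular value at least $1/\log d$, keeping at most the top $L$.
4. Take an orthonormal Hermite basis $\{h\}$ of the polynomials on $V$ of degree at most $\log d$. Let $\hat\alpha_h$ be the average of $h(x)\mathbf 1_y$ over a fresh clean batch.
5. Output the Euclidean projection $\hat f(x)$ of $\sum_h\hat\alpha_hh(x)$ onto the simplex.

No large tensor needs to be stored. The tensor $H_j(x)$ is a linear combination of a bounded number of products of $x$ and identity matrices. For each pair of samples, (2) therefore reduces to a bounded number of matrix products and traces. For fixed $L$, the algorithm uses $O((M+N)^2d^3)$ arithmetic operations.

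### C. Theoretical Analysis

**Assumption 1 (Regular exponents).** The subspace $U$ is constant in a neighborhood of $(a,b)$.

Theorem 3 shows that this excludes only finitely many lines.

**Theorem 1.** *Under Assumption 1, for every sufficiently large constant $L$, Algorithm 1 satisfies*
$$\sup_W\mathbb E\,\mathcal R(\hat f)\le R(U(a,b))+o(1).$$
*Moreover, for every $\varepsilon>0$ there is a predictor of constant degree with expected risk at most $R(U(a,b))+\varepsilon+o(1)$.*

The lower bound needs a little randomness in the labels.

**Assumption 2 (Label floor).** Either all entries of $p^0,p^1$ are bounded below by a positive constant, or each training label is independently replaced by a uniform label with probability $1/\log d$.

The second option covers deterministic targets. Theorem 1 remains valid under it.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $W$ be uniformly random. There is $c>0$ such that every predictor $f$ of degree at most $d^c$ satisfies*
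$$\mathbb E\,\mathcal R(f)\ge R(U(a,b))-o(1).$$

Thus the optimal risk at degree $\ell$ converges to exactly $R(U(a,b))$ whenever $\ell\to\infty$ and $\ell\le d^c$. Both proofs apply unchanged to any fixed number of datasets, apart from constants.

For nonconstant $p^0$ and $0<a<1$, define the learning threshold and the *exchange rate* by
$$b^*(a)=\inf\{b:R(U(a,b))=0\},\qquad\rho=\lim_{a\uparrow1}\frac{b^*(a)-1}{1-a}.$$

**Theorem 3.**

*(i) Assumption 1 holds outside finitely many rational lines. The function $b^*$ takes values in $[1,\infty]$ and is piecewise linear, with finitely many pieces and rational coefficients. In particular, $\rho$ exists and is rational or infinite. If it is finite, the threshold for $a$ near $1$ is*
$$d^{\,b^*(a)}\asymp d\,(d/M)^\rho.$$

*(ii) Over all $r,K,p^0,p^1$, the values of $\rho$ below $2$ are exactly $0$ and $2-1/m$ for $m=1,2,\dots$*

*(iii) For every $\eta\in(0,\frac12)$, each of these values occurs for a halfspace whose noisy label is wrong with probability at most $\eta$ at every point.*

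## VI. Analysis

We now solve (3) in several cases. Given an obstruction, extend its weights to vectors by $\phi(u)=\max\{\phi_i:\langle u,v_i\rangle\neq0\}$ and $\phi(0)=0$. Then $\phi$ is invariant under nonzero scaling, and $\phi(u+u')\le\max(\phi(u),\phi(u'))$. By multilinearity, (3) gives
$$\phi\big(T^s_{j,y}[u_1,\dots,u_{j-1}]\big)\le\Big(1-a_s+\sum_l\phi(u_l)\Big)_+ .\tag{4}$$

### A. When the Size of the Clean Set Is Irrelevant

If $a\le\frac12$, the clean inequalities in (3) hold automatically. Thus $\sqrt d$ clean labels give the same subspace as $d^{0.01}$ clean labels.

Next, suppose that $p^1=Qp^0$ for an invertible transition matrix $Q$, and that $a\le b$. The two spectra agree in every basis, so the noisy inequalities imply the clean ones. Again $U(a,b)$ does not depend on $a$. The uniform and flip noise used in [1] is of this kind. In our model, such noise cannot exhibit the trade-off.

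### B. Targets Visible in the Class Means

Let $a<1<b$ and $\theta'=\min(1-a,\frac12)$. Suppose that $a\le\frac12$ or that $T_1^0$ has rank $r$. The rank condition holds for $p^0(z)=\operatorname{softmax}(Az+\beta)$ when the differences of the rows of $A$ span $\mathbb R^r$. Indeed, Stein's identity gives $T_1^0=A^\top\mathbb E[\operatorname{diag}p^0-p^0p^{0\top}]$, and the second factor has range $(1,\dots,1)^\perp$.

In either case all weights of an obstruction are at most $\theta'$, by (4). For a proper subspace $U$, let $k(U)$ be the least positive degree in the variables of $U^\perp$ that occurs in the noisy spectrum, or $\infty$ if there is none. An obstruction with kernel $U$ exists if and only if
$$b-1\le(k(U)-2)\theta'.$$
For necessity, apply (3) to the heaviest factor of a monomial attaining $k(U)$. For sufficiency, give all of $U^\perp$ the weight $\theta'$.

With $k=\max_Uk(U)$, it follows that
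$$U(a,b)=\mathbb R^r\iff b>1+(k-2)\min(1-a,\tfrac12).$$
For $a\le\frac12$ this recovers the exponent $k/2$ of [9], now with a lower bound for prediction. Theorem 3(iii) shows that no formula with an integer rate covers general noise, even for halfspaces.

### C. Feedback in Both Directions

Any spectrum up to a fixed degree can be prescribed when $K=2$. Finitely many Hermite polynomials are linearly independent on the unit ball, so they have bounded dual functions. One adds a small combination of these to the constant $\frac12$.

Take $r=3$, and prescribe the following spectra in degrees $1$ to $12$:
$$\text{clean: }\{z_1,\ z_2z_3\},\qquad\text{noisy: }\{z_1^7z_2,\ z_3^3,\ z_1z_3^3\}.$$
Measure the weights and $g=b-1$ in units of $1-a\le\frac1{12}$. The weights $(1,3,4)$ form an obstruction at $g=4$.

For $g>4$, take any obstruction and let $w_i=\phi(e_i)$. Rule (4), applied to the clean, noisy and clean sources in turn, gives $w_1\le1$, $w_2<3$ and $w_3<4$. The noisy cubic gives $w_3\le(2w_3-g)_+$, so $w_3=0$. The other two noisy monomials then force $w_1=w_2=0$. Hence $\rho=4$.

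Now keep the noise and replace the clean label by a logistic function of $z_1$. The weights $(1,1,6)$ form an obstruction at $g=6$. For $g>6$, the inequalities
$$w_1\le1,\qquad w_2\le(7w_1-g)_+,\qquad w_1\le(6w_1+w_2-g)_+$$
force $w_1=0$. Hence $\rho=6$.

The more complicated target thus needs polynomially fewer noisy samples. The gain comes from an estimate that starts in $D$, passes through $D'$, returns to $D$, and is finally amplified in $D'$.

### D. Limitations

Theorem 2 is unconditional for low-degree predictors, but it is only evidence of hardness for general polynomial-time algorithms. The results assume Gaussian features and fixed $r$ and $K$. They do not resolve the critical lines or factors of size $d^{o(1)}$. The constants in Algorithm 1 can be very large, and we make no claim that EBOMLC itself attains these thresholds.

## VII. Conclusion

For Gaussian multi-index labels, one system of inequalities describes what a clean and a noisy dataset can teach together. Its solutions yield low-degree lower bounds, and every direction that no solution hides is learned by a tree of one-step models. Two natural next questions are whether gradient-based meta label correction attains the same thresholds, and which exchange rates occur above $2$.

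## Appendix

### A. Lemmas

**Lemma 1 (Duality).** *(i) If $\lambda(\tau)=0$, then $\operatorname{range}P_\tau\subseteq U(a,b)$. (ii) If $a,b$ are rational, then $U(a,b)$ is the kernel of a single obstruction, and it is the sum of $\operatorname{range}P_\tau$ over the admissible trees of cost zero.*

*Proof.* The matrices $P_{\tau_l}$ are positive semidefinite. Therefore $\operatorname{range}P_\tau$ is spanned by the vectors $T_{j,y}^s[u_1,\dots,u_{j-1}]$ with $u_l\in\operatorname{range}P_{\tau_l}$. For any obstruction, induction with (4) gives $\phi(u)\le\lambda(\tau)$ on $\operatorname{range}P_\tau$. This proves (i).

For rational $a,b$, admissible trees have only finitely many distinct costs. Let $F_\lambda$ be the sum of the ranges over admissible trees of cost at most $\lambda$. These subspaces are nested, and the leaf gives $F_{1/2}=\mathbb R^r$. Choose an orthonormal basis adapted to them, and put $\phi_i=\min\{\lambda\ge0:v_i\in F_\lambda\}$. Then $v_i\perp F_\lambda$ for $\lambda<\phi_i$.

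Suppose that $\lambda:=(1-a_s+\sum_l\phi_{i_l})_+<\phi_i$. Each $v_{i_l}$ is a sum of vectors from ranges of admissible trees of cost at most $\phi_{i_l}$. Joining such trees under source $s$ gives admissible trees of cost at most $\lambda$. By multilinearity, $T^s_{j,y}[v_{i_1},\dots,v_{i_{j-1}}]$ lies in $F_\lambda$ and is orthogonal to $v_i$. So the monomial is not in the spectrum, and (3) holds.

This obstruction has kernel $F_0$, which gives $U(a,b)\subseteq F_0$. Part (i) gives the reverse inclusion. ∎

For a random matrix, write $\|A\|_{L^2}=(\mathbb E\|A\|_F^2)^{1/2}$.

**Lemma 2 (Messages).** *An admissible tree of cost $\lambda$ satisfies*
$$\|WY_\tau W^\top-P_\tau\|_{L^2}=O(d^{-1/4}),$$
$$\|WY_\tau\|_{L^2}+\|Y_\tau W^\top\|_{L^2}=O(d^{\lambda/2}),\qquad\|Y_\tau\|_{L^2}=O(d^\lambda).$$
*If $\psi=\psi(\tau)<0$, then $\|Y_\tau-W^\top P_\tau W\|_{L^2}=O(d^{-1/4}+d^{\psi/2})$.*

*Proof.* The claims hold for a leaf, since $\|W\|_F=\sqrt r$ and $\|I_d\|_F=\sqrt d$. For any other tree, write
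$$Y_\tau=(\bar T+E)X(\bar T+\tilde E)^\top,$$
where $\bar T=\mathbb E\hat T^s_j$ and $X$ is the middle factor in (2). The errors $E,\tilde E$ and the messages of the children are mutually independent.

Put $\Sigma=\sum_l\lambda(\tau_l)=\psi-1+a_s$. By induction and independence,
$$\|X\|_{L^2}=O(d^\Sigma),\qquad\|X\bar T^\top\|_{L^2}+\|\bar TX\|_{L^2}=O(d^{\Sigma/2}).$$
Replacing the matrices $WY_{\tau_l}W^\top$ by $P_{\tau_l}$ one at a time also gives
$$\|\bar TX\bar T^\top-W^\top P_\tau W\|_{L^2}=O(d^{-1/4}).$$
The batches have size $\Theta(d^{a_s})$. For $A,B\in\{W,I_d\}$, conditional applications of (1) give
$$\begin{aligned}\|AEX\bar T^\top B^\top\|_{L^2}&=O(\|A\|_F\,d^{(\psi-1)/2}),\\ \|A\bar TX\tilde E^\top B^\top\|_{L^2}&=O(\|B\|_F\,d^{(\psi-1)/2}),\\ \|AEX\tilde E^\top B^\top\|_{L^2}&=O(\|A\|_F\|B\|_F\,d^{\psi-1}).\end{aligned}$$
Since $\psi\le\lambda\le\frac12$, the four choices of $(A,B)$ yield all the claims. ∎

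**Lemma 3 (Cumulant bound).** *Given a random variable $\sigma$, let the labels $y_i$ be independent with $\Pr(y_i=y\mid\sigma)=p_{i,y}(\sigma)\ge p_{\min}>0$. Let $\chi(\sigma)$ be bounded. For a set $I$ of samples and $\mathbf y\in[K]^I$, let $\kappa_{I,\mathbf y}$ be the joint cumulant of $\chi$ and $(p_{i,\mathbf y_i})_{i\in I}$. Every function $f$ of the labels of degree at most $\ell$ satisfies*
$$\mathbb E(f-\chi)^2\ge\operatorname{Var}\chi-\sum_{1\le|I|\le\ell}p_{\min}^{-|I|}\sum_{\mathbf y}\kappa_{I,\mathbf y}^2 .$$

*Proof.* Put $G_I=\kappa_{I,y_I}/\prod_{i\in I}p_{i,y_i}(\sigma)$ and $G=\sum_{|I|\le\ell}G_I$. In particular, $G_\emptyset=\mathbb E\chi$.

For $i\in I$, the sum of $\kappa_{I,\mathbf y}$ over $\mathbf y_i$ is zero, because $\sum_yp_{i,y}$ is constant. Hence $G_I$ has mean zero given $\sigma$ and all labels except $y_i$. It follows that the $G_I$ are orthogonal. Also, $\mathbb EG_I^2\le p_{\min}^{-|I|}\sum_{\mathbf y}\kappa_{I,\mathbf y}^2$.

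For $|I'|\le\ell$, the moment–cumulant formula gives
$$\mathbb E\big[G\,1\{y_{I'}=\mathbf y\}\big]=\sum_{I\subseteq I'}\kappa_{I,\mathbf y_I}\,\mathbb E\prod_{i\in I'\setminus I}p_{i,\mathbf y_i}=\mathbb E\Big[\chi\prod_{i\in I'}p_{i,\mathbf y_i}\Big].$$
Thus $\mathbb E[Gf]=\mathbb E[\chi f]$, and
$$\mathbb E(f-\chi)^2=\mathbb E\chi^2-\mathbb EG^2+\mathbb E(f-G)^2\ge\mathbb E\chi^2-\mathbb EG^2 .\qquad∎$$

### B. Proof of Theorem 1

Write $U=U(a,b)$. By Assumption 1, there are rational $a'<a$ and $b'<b$ with $U(a',b')=U$. By Lemma 1(ii), $U$ is spanned by the ranges of finitely many trees that are admissible and have cost zero at $(a',b')$. At $(a,b)$ these trees are admissible and have $\psi<0$.

Take $L\ge r$ large enough to include them. Let $\bar P$ be the sum of $P_\tau$ over the trees listed in Step 1. The summands are positive semidefinite, so Lemma 1(i) gives $\operatorname{range}\bar P=U$. By Lemma 2, for some $c'>0$,
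$$\|\hat Y-W^\top\bar PW\|_{L^2}=O(d^{-c'}).\tag{5}$$
The nonzero eigenvalues of $\bar P$ do not depend on $d$. Standard perturbation bounds for singular values and subspaces therefore give $\|\Pi_V-W^\top\Pi_UW\|_F\to0$ in probability.

Condition on $V$. Each $\hat\alpha_h$ is unbiased with mean squared error $O(1/M)$, and there are at most $(1+\log d)^L$ coefficients. Projection onto the simplex cannot increase the risk. So the expected risk is at most $o(1)$ plus the squared distance from $p^0(Wx)$ to the polynomials used in Step 4.

This squared distance is at most $1$. For every fixed polynomial map $q$, the function $q(\Pi_UW\Pi_Vx)$ is eventually among those polynomials. Its $L^2(x)$ distance to $q(\Pi_UWx)$ tends to zero in probability. Polynomials are dense in Gaussian $L^2$, which proves the first claim.

For the second claim, choose a polynomial $q_0$ with $q_0(0)=0$ and $q_0(\bar P)=\Pi_U$. Evaluate $q_0$ at $\hat Y$, using an independent copy of $\hat Y$ for each factor. By (5), the result $\tilde\Pi$ satisfies $\|\tilde\Pi-W^\top\Pi_UW\|_{L^2}\to0$.

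For $0\le j\le j_0$, apply independent copies of $\tilde\Pi$ to the $j$ feature slots of a fresh $\hat T_j^0$. By (1), the resulting tensor converges in $L^2$ to the $j$th Hermite coefficient of $\mathbb E[p^0(Wx)\mid\Pi_UWx]$. The predictor with these coefficients has constant degree. Its risk is at most $R(U)+\varepsilon+o(1)$ when $j_0$ is large.

Finally, the resampling in Assumption 2 multiplies each $T^s_j$ with $j\ge1$, and hence each $P_\tau$, by a scalar $1-o(1)$. It changes the regression function by $o(1)$. The proof applies to the rescaled matrices, which have the same ranges. ∎

### C. Proof of Theorem 2

By Assumption 1 and Lemma 1(ii), for some $\delta>0$ there is an obstruction at $(a+\delta,b+\delta)$ with kernel $U=U(a,b)$. Rotate $\mathbb R^r$ so that its basis is the standard one. We may assume that some index is hidden, since otherwise $R(U)=0$. Let $\phi_{\min}$ be the least positive weight, and set
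$$\bar a=\max(a,b),\quad\epsilon=\frac{\delta\,\phi_{\min}}{\bar a+\delta},\quad\ell=\lfloor d^{\epsilon/7}\rfloor,\quad J=4\lceil\bar a+1\rceil\ell,\quad\zeta=2rJd^{-\epsilon}.$$
Take $d$ large. Assumption 2 lets us use $p_{\min}=1/(K\log d)$.

*Step 1: Reduction to independent signs.* Choose $r$ disjoint blocks of $d_0=\lfloor d/r\rfloor\ge d/(2r)$ coordinates. Let $\sigma$ consist of independent uniform signs on the hidden blocks and of ones elsewhere. Let row $i$ of $W_\sigma$ equal $\sigma/\sqrt{d_0}$ on block $i$ and zero elsewhere.

For an independent Haar orthogonal matrix $O$, the matrix $W=W_\sigma O$ is uniform. We condition on $O$ and rotate all features. This reduces the problem to $W=W_\sigma$.

Expand $p^s(W_\sigma x)=\sum_S\sigma^Sp_S^s(x)$, where $S$ ranges over sets of coordinates in the hidden blocks and $\sigma^S=\prod_{l\in S}\sigma_l$. Among these coordinates, $p_S^s$ is odd in those of $S$ and even in the others. The functions $p_S^s$ are therefore orthogonal. Put $\nu_s(S)=\mathbb E\|p^s_S(x)\|^2$, so that $\sum_S\nu_s(S)\le1$.

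Condition on all features, and apply Lemma 3 to each coordinate of $p^0(W_\sigma x)$ at the test point. Then average over the features, which are independent. Multilinearity of cumulants and orthogonality give
$$\mathbb E\,\mathcal R(f)\ge\sum_{S\neq\emptyset}\nu_0(S)-\sum_{n=1}^\ell(4/p_{\min})^n\max_{s_1,\dots,s_n}\Gamma_n,\tag{6}$$
$$\Gamma_n=\sum_{S_0,\dots,S_n}\kappa(\sigma^{S_0},\dots,\sigma^{S_n})^2\,\nu_0(S_0)\prod_{i=1}^nd^{a_{s_i}}\nu_{s_i}(S_i).$$
The factor $4^n$ accounts for the choices of sources and for $\lceil d^{a_s}\rceil\le2d^{a_s}$. Resampling only decreases $\nu_s(S)$ for $S\ne\emptyset$, so (6) covers both options in Assumption 2.

By the partition formula, the cumulant has absolute value at most $(n+1)^{n+1}$. It vanishes if some coordinate lies in an odd number of the sets, by sign symmetry. It also vanishes if the intersection graph of the sets is disconnected, by independence. Call the remaining tuples *relevant*. All their sets are nonempty.

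*Step 2: Bounds on $\nu_s$.* Let $\omega^s_{\mathbf j}$ be the squared norm of the Hermite coefficient of $p^s$ with multi-index $\mathbf j$. These numbers sum to at most $1$. Let $\bar\sigma_i$ be the average of $\sigma$ on block $i$. Computing $\mathbb E_x\langle p^s(W_\sigma x),p^s(W_{(1,\dots,1)}x)\rangle$ in two ways gives
$$\sum_S\nu_s(S)\sigma^S=\sum_{\mathbf j}\omega_{\mathbf j}^s\prod_i\bar\sigma_i^{\,j_i}.$$
Hence
$$\nu_s(S)=\sum_{\mathbf j}\omega^s_{\mathbf j}\pi_{\mathbf j}(S),\qquad\pi_{\mathbf j}(S)=\mathbb E\Big[\sigma^S\prod_i\bar\sigma_i^{\,j_i}\Big].$$

Draw $j_i$ uniform coordinates with replacement from each hidden block $i$, and let $t$ be the total number of draws. Then $\pi_{\mathbf j}(S)$ is the probability that $S$ is the set of coordinates drawn an odd number of times. On this event, one draw can be assigned to each element of $S$, and the remaining draws can be split into equal pairs. For $t\ge1$, a union bound gives
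$$\pi_{\mathbf j}(S)\le(t/d_0)^{(t+|S|)/2}.\tag{7}$$
Since $J$ is even, (7) also gives $\mathbb E\bar\sigma_i^J\le(J/d_0)^{J/2}$ for hidden $i$. So, for $t\ge J$,
$$\pi_{\mathbf j}(S)\le\sum_{i\text{ hidden}}\mathbb E\bar\sigma_i^J\le r\,d^{-J/4}.\tag{8}$$

Moreover, $\pi_{\mathbf j}(\emptyset)\le d_0^{-1/2}$ when $t\ge1$, because $\mathbb E|\bar\sigma_i|\le d_0^{-1/2}$ for hidden $i$. The $\omega^0_{\mathbf j}$ with $t\ge1$ sum to $R(U)$. Therefore the first sum in (6) is at least $R(U)-o(1)$.

Write $\nu_s=\nu_s^{\rm lo}+\nu_s^{\rm hi}$, according to whether $t<J$. For a coordinate $l$, let $\phi_{[l]}$ be the weight of its block, and put
$$w(S)=\prod_{l\in S}\zeta\,d^{\phi_{[l]}-1}.$$
We claim that, for every $l\in S$,
$$\nu_0^{\rm lo}(S)\le w(S),\qquad d^{a_s}\nu_s^{\rm lo}(S)\le d^{1-2\phi_{[l]}}\,w(S).\tag{9}$$

Consider $\mathbf j$ with $t<J$ and $\omega_{\mathbf j}^s\pi_{\mathbf j}(S)>0$. Then $S$ has at most $j_i$ elements in block $i$, and in particular $|S|\le t$. By (7) and $\epsilon\le\phi_{\min}$, we have $\pi_{\mathbf j}(S)\le(2rJ/d)^{|S|}\le w(S)$. This proves the first bound.

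For the second, put $\xi=\langle\mathbf j,\phi\rangle-2\phi_{[l]}+1-a_s$. The obstruction gives $\xi\ge\delta$. Since $\phi_{[l]}\le\frac12$, we also have $\xi\ge\phi_{\min}t-\bar a$. Averaging these inequalities with weights proportional to $\bar a$ and $\delta$ gives $\xi\ge\epsilon t$. All weights are at most $\frac12$, so
$$\frac{t-|S|}2\ge\langle\mathbf j,\phi\rangle-\sum_{l'\in S}\phi_{[l']}.$$
Consequently,
$$\frac{t+|S|}2\ge\sum_{l'\in S}(1-\phi_{[l']})+a_s-1+2\phi_{[l]}+\epsilon t .$$
Substitute this into $\pi_{\mathbf j}(S)\le(2rJ)^td^{-(t+|S|)/2}$, which follows from (7). Using $\zeta^t\le\zeta^{|S|}$ and summing against $\omega_{\mathbf j}^s$ proves (9).

*Step 3: Summation over relevant tuples.* Fix a relevant tuple. Let $\mu=\sum_i|S_i|$, let $v$ be the size of the union, and let $\mu_l\ge2$ be the number of sets containing a coordinate $l$ of the union.

Order the sets, starting from $S_0$, so that each later set meets an earlier one. For each later set, apply (9) at a coordinate that it shares with an earlier set. A coordinate $l$ is selected at most $\mu_l-1$ times, and $1-2\phi_{[l]}\ge0$. Its total exponent of $d$, apart from the factors $\zeta$, is therefore at most
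$$\mu_l(\phi_{[l]}-1)+(\mu_l-1)(1-2\phi_{[l]})=-1-(\mu_l-2)\phi_{[l]}\le-1.$$
We obtain
$$\nu_0^{\rm lo}(S_0)\prod_{i=1}^nd^{a_{s_i}}\nu^{\rm lo}_{s_i}(S_i)\le\zeta^\mu d^{-v}.\tag{10}$$

The left side vanishes unless $v\le(n+1)J$. There are at most $d^v((n+1)v)^\mu$ tuples with given $\mu$ and $v$: choose the union, and then the $\mu$ incidences. Also, $v\le\mu\le2^\mu$ and $\mu\ge n+1$. Thus the left sides of (10) sum to at most $2\zeta_1^{n+1}$, where
$$\zeta_1=2(\ell+1)^2J\zeta=O(\ell^4d^{-\epsilon}).$$

Every remaining term has a factor $\nu^{\rm hi}$. In a relevant tuple, the set in that position is the symmetric difference of the others. Summing over the others and using (8), these terms contribute at most $(n+1)r\,d^{\bar an-J/4}\le(n+1)r\,d^{-n}$. Hence
$$\Gamma_n\le(n+1)^{2n+2}\big(2\zeta_1^{n+1}+(n+1)r\,d^{-n}\big).$$
The subtracted sum in (6) is therefore at most
$$\sum_{n\ge1}2\Big(\frac{4(\ell+1)^2\zeta_1}{p_{\min}}\Big)^{n+1}+\sum_{n\ge1}r\Big(\frac{4(\ell+1)^5}{p_{\min}\,d}\Big)^n=o(1).$$
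This proves the theorem with $c=\epsilon/7$. ∎

### D. Proof of Theorem 3

We have $R(U)=0$ exactly when $U$ contains the ranges of all $T^0_j$ with $j\ge1$. So $R(U(a,b))>0$ exactly when some obstruction hides a variable that occurs in the clean spectrum. Call such an obstruction *effective*.

*Part (i).* Fix a basis, a source $s$ and an index $i$. Among the spectral monomials divisible by $z_i$, it suffices to impose the bound (3) on $\phi_i$ for those that are minimal under divisibility. There are finitely many by Dickson's lemma. Call the collection of these lists, over all $s$ and $i$, the *pattern* of the basis.

Only finitely many patterns occur. Indeed, the squared norm of each Hermite coefficient is a polynomial function of the basis. Let $Z$ be an irreducible real algebraic set of orthonormal bases. Form the minimal lists from the coefficients that do not vanish identically on $Z$. Outside a proper algebraic subset of $Z$, these finitely many coefficients are all nonzero, so the pattern is constant there. Noetherian induction proves the assertion.

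For a fixed pattern and hidden set, the conditions on $(a,b,\phi)$ are finitely many strict or weak rational linear inequalities. By Fourier–Motzkin elimination, so are the conditions on $(a,b)$ for a solution to exist. Effectiveness depends only on the pattern and the hidden set. This proves the piecewise linear form of $b^*$.

It also shows that the least dimension of a kernel is locally constant outside finitely many rational lines. At rational points this dimension equals $\dim U$, by Lemma 1(ii). A point off the lines lies between two nearby rational points with the same dimension. Monotonicity of $U$ then gives Assumption 1.

Finally, if $a,b<1$, the constant weight $\min(1-a,1-b,\frac12)$ is an effective obstruction. Thus $b^*\ge1$.

*Part (ii): No other values occur.* Put $\rho_0=0$ and $\rho_m=2-1/m$. It suffices to show that $\rho>\rho_{m-1}$ implies $\rho\ge\rho_m$.

Measure the weights and $g=b-1$ in units of $1-a$. If $\rho>\rho_{m-1}$, there is an effective obstruction for some $a<1$ and some $g\in(\rho_{m-1},2)$. In what follows, degrees count only hidden factors. For each hidden factor $z_i$ of a spectral monomial, (3) says
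$$\phi_i\le\textstyle\sum'\phi+1\quad\text{(clean)},\qquad\phi_i\le\sum'\phi-g\quad\text{(noisy)},$$
where $\sum'$ runs over the other hidden factors. Since $g>0$, no noisy monomial has degree $1$ or $2$. In degree $3$, adding two of the inequalities shows that each weight is at least $g$.

Keep the basis and the hidden set. With $\Delta=2-g$, define for hidden $i$
$$k_i=\min\big\{m-1,\ \lceil(\phi_i-1)_+/\Delta\rceil\big\},\qquad\tilde\phi_i=1+k_i/m\in[1,\rho_m].$$
We check that $\tilde\phi$ satisfies the inequalities with $\rho_m$ in place of $g$.

- *Clean, degree $1$.* Here $\phi_i\le1$, so $\tilde\phi_i=1$.
- *Clean, degree at least $2$.* The right side is at least $2$.
- *Noisy, degree $3$.* For $m\ge2$, each factor has $(\phi_i-1)/\Delta\ge1/\Delta-1>m-2$. Thus all three new weights equal $\rho_m$, which is also true for $m=1$. The inequality holds with equality.
- *Noisy, degree $4$.* We have $(\phi_i-1)_+\le\sum'(\phi-1)_++\Delta$. Hence $k_i\le\sum'k+1$, which is equivalent to $\tilde\phi_i\le\sum'\tilde\phi-\rho_m$.
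- *Noisy, degree at least $5$.* The right side is at least $4-\rho_m>\rho_m$.

For every $a\in[\frac34,1)$, the weights $(1-a)\tilde\phi_i$ are at most $\frac12$. They form an effective obstruction at $b=1+\rho_m(1-a)$, so $\rho\ge\rho_m$.

*Parts (ii) and (iii): All listed values occur.* A halfspace with constant flip probability $\eta$ has $\rho=0$, by Section VI-B.

For $\rho_m$, take $r=m$, $K=2$ and $p^0_2(z)=1\{z_1>t_0\}$. As in [22], we use a large threshold $t_0$ to control the low moments with little noise. Let $h_{\mathbf j}$ be the Hermite polynomials of degrees $1$ to $4$, with bounded dual functions $\chi_{\mathbf j}$. Let
$$\mathcal J=\{z_1^2z_iz_{i+1}:1\le i<m\}\cup\{z_m^3\},$$
and identify monomials with their multi-indices. Define
$$p^1_2=\frac\eta2+(1-\eta)p_2^0+\sum_{\mathbf j}\Big(\gamma\,1\{\mathbf j\in\mathcal J\}-(1-\eta)\mathbb E[p^0_2h_{\mathbf j}]\Big)\chi_{\mathbf j}.$$
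For large $t_0$ and small $\gamma>0$, the sum is bounded by $\eta/4$ in absolute value. The flip probability is then at most $\eta$ everywhere, and the noisy spectrum in degrees $1$ to $4$ is exactly $\mathcal J$.

Let $a\in[\frac34,1)$, and use the same units as above. At $g=\rho_m$, the weights $\phi_i=1+(i-1)/m$ form an effective obstruction. The clean spectrum involves only $z_1$, whose weight is $1$. Each monomial of $\mathcal J$ gives equality at its heaviest factor. Degrees at least $5$ are handled as before.

Conversely, let $\rho_m<g\le2$, take any obstruction, and put $w_i=\phi(e_i)$. The linear clean coefficient is nonzero, so (4) gives $w_1\le1$. For $i<m$, the vector $T^1_{4,2}[e_1,e_1,e_i]$ is a nonzero multiple of $e_{i+1}$ plus a vector in $\operatorname{span}(e_1,\dots,e_i)$. By (4) and induction,
$$\max_iw_i\le1+(m-1)(2-g)<g.$$
The cubic term gives $w_m\le(2w_m-g)_+$, so $w_m=0$. If $m\ge2$, then $T^1_{4,2}[e_1,e_{m-1},e_m]$ is a nonzero multiple of $e_1$. Thus $w_1\le(w_1+w_{m-1}-g)_+$, which forces $w_1=0$.

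Every kernel therefore contains $e_1$, and $R(U(a,b))=0$. Hence $b^*(a)=1+\rho_m(1-a)$ on $[\frac34,1)$. ∎
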